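# Switching the update gate destroys the stable phase of random GRUs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The update gate of a gated recurrent unit (GRU) does not move the fixed points of the network, and in the spectral theory of random GRUs it does not affect their stability either. That theory holds the gate constant in time. We ask what remains of the stable phase when an input switches the gate, and find that it disappears as the width $N$ grows. For every positive recurrent gain, with high probability, some periodic gate sequence makes gradients explode at the zero fixed point. This happens even when every Jacobian along the trajectory is stable. The transition lies between gains of order $(\log\log N)^{-3/2}$ and $(\log\log N)^{-1/2}$. At a fixed gain, the time needed to amplify a perturbation is doubly exponential in a power of the inverse gain. For arbitrary weights, we show that the largest spectral norm guaranteeing stability under all gate sequences has exact order $1/\log N$.

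**Keywords:** GRU, update gate, random matrices, joint spectral radius, square variation

## 1. Introduction

The update gate of a GRU gives each neuron its own clock, which the input can speed up or stop (Tallec and Ollivier, 2018). Changing the clocks leaves a fixed point in place. Can, Krishnamurthy and Schwab (2020) found that in a random GRU it also leaves the stability threshold in place. The gate reshapes the Jacobian spectrum and creates slow modes, but the zero fixed point is stable whenever the gain $g=\sigma(b_r)a_h$ is below one.

A working gate changes from step to step, so gradients are products of different Jacobians. We therefore ask: *can the update gate destabilize a stable random GRU purely by deciding when each neuron is updated?*

It can, at every positive gain. A neuron that holds its value between updates contributes to the gradient a Riemann sum for an integral of one random walk against another. The gate chooses the partition in this sum, and a good choice gains an iterated-logarithm factor. We turn this gain into exponential growth. Conversely, we prove that no gate sequence, however long, can lower the threshold by more than a power of $\log\log N$.

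## 2. Prior work

Kanai et al. (2017) proposed the constraint $\|U_h\|<2$ to stabilize the zero fixed point and prevent exploding gradients. Can et al. (2020) obtained the threshold for random weights. Fioratti et al. (2026) treated random biases and again found that the update gate cancels. These criteria all concern constant gates.

Bonassi et al. (2021) proved input-to-state stability under a bound on the absolute row sums of $U_h$. For linear iterations with arbitrary bounded delays, Chazan and Miranker (1969) showed that the entrywise absolute value of the matrix must have spectral radius below one. Both settings allow more perturbations than ours, and for Gaussian weights both conditions require $g=O(N^{-1/2})$.

With binary gates, our linearized network is an asynchronous iteration without delays, also called a desynchronized system. Kozyakin (1990, 1991) studied its stability under all update orders. Symmetric matrices of norm below one are stable, as are sufficiently small perturbations of them. We know of no earlier determination of the margin for random matrices, or of its order for general matrices.

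We borrow several ideas. The iterated logarithm in the square variation of Brownian motion is due to Taylor (1972). Lewko and Lewko (2012) bounded the square variation of generic orthonormal systems by splitting dyadic increments into a spread part and a small remainder. We use such a splitting inside a feedback loop. The principle that a large enough transient forces instability appears in Kozyakin and Pokrovskii (2009). Logarithms from triangular truncation go back to Kwapień and Pełczyński (1970), and enter Gauss–Seidel convergence rates in Oswald (1994).

Section 3 sets up the problem. Sections 4 and 5 treat random and arbitrary weights, and the appendices contain the longer proofs.

## 3. Problem setup

The GRU evolves by

$$
\begin{aligned}
z_t&=\sigma(U_zh_{t-1}+W_zx_t+b_z),\qquad r_t=\sigma(U_rh_{t-1}+W_rx_t+b_r),\\
h_t&=z_t\odot h_{t-1}+(1-z_t)\odot\tanh\big(U_h(r_t\odot h_{t-1})+W_hx_t+b_h\big).
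\end{aligned}
$$

We take $b_h=0$ and a common reset bias $b_r$. To isolate the update gate, we use inputs with $W_hx_t=W_rx_t=0$. Then $h_t=0$ remains a solution, and the state-to-state Jacobian along it is exactly

$$
J(z_t)=\hat z_t+(1-\hat z_t)A,\qquad A=\sigma(b_r)U_h, \tag{1}
$$

where $\hat z=\operatorname{diag}(z)$. We assume that these inputs can produce every gate $z\in(0,1)^N$. This holds almost surely for independent Gaussian input weights with at least $3N$ inputs.

In a *random GRU of gain* $g$, the entries of $A$ are independent $\mathcal N(0,g^2/N)$ variables. The largest amplification in $T$ steps and its growth rate are

$$
\Gamma_T(A)=\max_{z_1,\dots,z_T\in[0,1]^N}\|J(z_T)\cdots J(z_1)\|,\qquad \gamma(A)=\lim_{T\to\infty}\Gamma_T^{1/T}.
$$

The gates may depend on the weights. Since the identity is one of the Jacobians, $\Gamma_T$ is nondecreasing and $\gamma\ge1$. Submultiplicativity gives $\Gamma_T\ge\gamma^T$.

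We call $A$ *gate-stable up to time* $T\le\infty$ if, for all finite $t\le T$ and all gates,

$$
\|J(z_t)\cdots J(z_1)-\hat z_t\cdots\hat z_1\|\le 3/4. \tag{2}
$$

This gives $\Gamma_t<2$. It also gives contraction once the product of the gates is small.

**Notation.** We write $|\cdot|$ for the Euclidean norm, the length of an interval, or the size of a finite set. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. The matrix $P_F$ projects onto the coordinates in $F$. The constants $c,C$, and those implicit in $\lesssim$, are absolute. "With high probability" refers to $N\to\infty$, where $g$ and $T$ may depend on $N$.

## 4. Switching theory for the random GRU

### 4.1 Constant gates preserve stability

**Proposition 1.** *If $\|A\|<1$, then $J(z)$ has spectral radius below one for every $z\in[0,1)^N$.*

*Proof.* If $J(z)v=\lambda v$, then $(Av)_j=v_j(\lambda-z_j)/(1-z_j)$. For $|\lambda|\ge1$ this gives $|Av|\ge|v|$, so $v=0$. ∎

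Since $\|A\|\to2g$, this covers random GRUs with $g<1/2$, including gates tuned to the weights.

### 4.2 The *update* gate destabilizes every positive gain

**Theorem 2 (Instability).** *There is a constant $C$ such that, if $C(\log\log N)^{-1/2}\le g\le1$, then with high probability*

$$
\log\gamma(A)\ge\exp\big(-\exp(C/g^2)\big).
$$

For fixed $g$ this growth rate does not depend on $N$. The proof, in Appendix A, has three steps. We first build an amplifier from a low-rank part of $A$. We then show that the remaining Gaussian weights are unlikely to remove its transient growth. Finally, we show that the transient is too large for a stable system.

**Corollary 3.** *For each fixed $g\in(0,1]$, with high probability there is a periodic input for which $\|\partial h_t/\partial h_0\|$ grows exponentially along the zero solution.*

*Proof.* By Berger and Wang (1992), $\gamma$ is the supremum, over all $T$, of the $T$th roots of the spectral radii of products of $T$ Jacobians. Hence some product has spectral radius above one. By continuity its gates can be taken in $(0,1)^N$, and we repeat them periodically. ∎

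### 4.3 The instability is slow

**Theorem 4 (Stability).** *Let $n=\max(16,\min(N,T))$, where $T\le\infty$. There is a constant $c>0$ such that, if $g\le c(\log\log n)^{-3/2}$, then with high probability $A$ is gate-stable up to time $T$.*

The difficulty is that gate sequences are far too numerous for a union bound. We use the fact that, near any one time, it is enough to know the dyadic timescale on which each neuron is updated. This takes only $O(\log\log n)$ bits per neuron. Appendix B reduces all horizons to $O(N^2)$ observation times, and Appendix C completes the proof.

### 4.4 Phase diagram under switching

Theorems 2 and 4 divide the phase $g<1$ as follows.

| Gain | Behavior with high probability |
|---|---|
| $g\le c(\log\log N)^{-3/2}$ | all Jacobian products have norm below 2 |
| $g\ge C(\log\log N)^{-1/2}$ | some periodic gate sequence gives exponential growth |

They also locate the time at which switching starts to matter.

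**Corollary 5.** *For fixed, sufficiently small $g>0$, let $\tau=\min\{T:\Gamma_T>2\}$. With high probability,*

$$
\exp\exp(cg^{-2/3})\le\tau\le\exp\exp(Cg^{-2}).
$$

## 5. Switching theory for arbitrary weights

The form (1) holds at every fixed point of a GRU, with $A$ the derivative of the candidate state. Indeed, the derivative of the update gate multiplies the difference between the state and the candidate, which vanishes there. The next result therefore also applies to trained networks.

**Theorem 6 (Sharp margin).**

1. *With $n$ as in Theorem 4, every matrix with $\|A\|\le c/\log n$ is gate-stable up to time $T$.*
2. *For every $k\ge3$ and $\mu\ge1$, there is a $k\times k$ matrix with $\|A\|\le\pi\mu/(2\log k-2)$ for which a product of $k$ Jacobians has an eigenvalue below $-\mu$.*

Taking $\mu=2$ and padding with zeros shows that part 1 has the right order in both $N$ and $T$. In terms of the spectral norm alone, the Chazan–Miranker condition gives a margin of $N^{-1/2}$. The proof is in Appendix B.

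## 6. Discussion: relation to training and future directions

No width-independent positive bound on $\|U_h\|$ excludes exploding gradients for all gate sequences. A bound of order $1/\log N$ does so at the zero fixed point, for inputs acting through the update gate. Gaussian weights tolerate a much larger gain, although their margin also vanishes.

Limiting the slow modes restores a width-independent margin. Suppose every gate is at most $1-1/K$. If (2) holds at time $\lceil3K\rceil$, every product of that length has norm at most $e^{-3}+3/4<1$. For large $K$, exponential stability thus follows from $\|A\|\le c/\log K$ in general, and from $g\le c(\log\log K)^{-3/2}$ for random weights.

Our constants are large, and the destabilizing inputs are tuned to the weights. We make no claim that training encounters them at practical widths. We have also not determined the exponent of $\log\log N$. It lies between $1/2$ and $3/2$, and we conjecture that it is $1/2$.

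## Appendix A. Instability: proof of Theorem 2

To *update* a neuron means to set its gate to $0$ for one step. All other gates equal $1$.

Holding neurons at zero shows that $\gamma(A)$ is at least the value of $\gamma$ for any principal submatrix. Passing to the first $\lfloor N/36\rfloor$ neurons multiplies the gain by a factor in $[1/7,1/6]$. We may therefore assume $g\le1/6$. Set

$$
q=\lceil e^{600/g^2}\rceil,\qquad M=q^{2q},\qquad K=2^{\lceil\log_2(2048/g^2)\rceil},\qquad T=(2M+1)\log_2K.
$$

All four numbers are at most $\exp\exp(C_1/g^2)$ for an absolute $C_1$. If the constant in Theorem 2 is large enough, they are $N^{o(1)}$.

### A.1 Choosing the partition in a Riemann sum

Let $\xi_1,\dots,\xi_M,\eta_1,\dots,\eta_M$ be independent standard Gaussians. Given a partition of $\{1,\dots,M\}$ into consecutive parts, let $\pi(k)$ be the first point of the part containing $k$. Put

$$
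S=\frac1M\sum_{k=1}^M\eta_k\sum_{l\ge\pi(k)}\xi_l.
$$

**Lemma 7.** *The partition can be chosen as a function of $(\xi,\eta)$ so that $\mathbb ES\ge(\log q)/40$ and $\mathbb ES^2\le M^2$.*

*Proof.* The second bound follows from $|S|\le M^{-1}\sum|\xi_l|\sum|\eta_k|$. For a set $I$, let $a(I)=\sum_{l<k;\ l,k\in I}\xi_l\eta_k$. Then

$$
MS=\sum_{k\le l}\eta_k\xi_l+\sum_{\text{parts }I}a(I),
$$

and the first sum has mean zero.

Call a $q^2$-adic block $I$ *good* if $a(I)\ge|I|(\log q)/20$. Take as parts the maximal good blocks and the remaining singletons, for which $a=0$. It suffices to show that each point lies in a good block with probability at least $1/2$.

Let $I_0\subset\dots\subset I_q$ be the blocks containing the point, with $|I_s|=q^{2s}$. The variables $a(I_s\setminus I_{s-1})$ are independent. Each is a Gaussian bilinear form whose matrix is strictly triangular with entries one. Testing on the constant vector shows that its top singular value is at least $|I_s|/4$.

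In singular coordinates, the form is this singular value times a product $\zeta\zeta'$ of independent standard Gaussians, plus an independent symmetric variable. Since $\mathbb P(\zeta\ge x)\ge ce^{-x^2}$,

$$
\mathbb P\Big(a(I_s\setminus I_{s-1})\ge\tfrac1{16}|I_s|\log q\Big)\ge\tfrac12\,\mathbb P\big(\zeta\zeta'\ge\tfrac14\log q\big)\ge cq^{-1/2}.
$$

The difference $a(I_s)-a(I_s\setminus I_{s-1})$ has second moment at most $|I_s|^2/q^2$. Its modulus therefore exceeds $|I_s|$ with probability at most $q^{-2}$. As $q$ is large, some $I_s$ is good with probability at least $1-e^{-c\sqrt q}-1/q\ge1/2$. ∎

### A.2 A low-rank amplifier

Choose four disjoint groups of $M^2\lfloor N/(4M^2)\rfloor\ge N/5$ neurons: two *memories* $\mathcal M_0,\mathcal M_1$ and two *relays* $\mathcal R_0,\mathcal R_1$. Arrange each memory as an $M\times M$ array of equal cells.

In $\mathcal M_p$, let $u^p_l$ and $v^p_k$ be the normalized indicators of column $l$ and row $k$. Then $\langle u_l^p,v_k^p\rangle=1/M$. Let $\Pi_p^u$ and $\Pi_p^v$ project onto their respective spans, and set

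$$
A_0=\sum_{p=0,1}\big(P_{\mathcal R_p}A\,\Pi^u_p+\Pi^v_{1-p}A\,P_{\mathcal R_p}\big).
$$

For $j\in\mathcal R_p$, define

$$
\xi_{jl}=\frac{\sqrt N}{g}(Au^p_l)_j,\qquad \eta_{jk}=\frac{\sqrt N}{g}(A^\top v_k^{1-p})_j.
$$

These are independent standard Gaussians. Give neuron $j$ the partition $\pi_j$ and the sum $S_j$ from Lemma 7.

Run the dynamics with matrix $A_0$ from a state $h=\sum_kx_kv_k^p$, and put $\beta=M^{-1/2}\sum_kx_k$. Then $|h|\ge|\beta|$, and $\langle u_l^p,h\rangle=\beta/\sqrt M$ for every $l$. For $k=1,\dots,M$, perform two steps:

1. Update the neurons $j\in\mathcal R_p$ with $\pi_j(k)=k$.
2. Update row $k$ of $\mathcal M_{1-p}$ and column $k$ of $\mathcal M_p$.

The second step erases column $k$, because $\mathcal R_{1-p}$ is at zero. During that step, relay neuron $j$ holds the value $g\beta(NM)^{-1/2}\sum_{l\ge\pi_j(k)}\xi_{jl}$. After round $M$, update all of $\mathcal R_p$, which returns it to zero.

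After these $2M+1$ steps the state lies in the span of the $v_k^{1-p}$, and the new value of $\beta$ is

$$
\beta'=\beta\,\frac{g^2}{N}\sum_{j\in\mathcal R_p}S_j.
$$

The multiplier has mean at least $g^2(\log q)/200\ge3$ and variance at most $M^2/N$. With high probability it is at least $2$ for both values of $p$. Alternating between the two memories gives

$$
\Gamma_T(A_0)\ge K. \tag{3}
$$

### A.3 The remaining weights preserve the transient

The matrix $A_0$ is the orthogonal projection of $A$ onto a sum of four orthogonal subspaces of the form $\{PEP':E\in\mathbb R^{N\times N}\}$, where $P,P'$ are orthogonal projections. Thus $\Xi=A-A_0$ is an isotropic Gaussian vector in the complementary subspace $\mathcal V$, independent of $A_0$.

**Lemma 8.** *If (3) holds, then $\mathbb P(\Gamma_T(A)\le K/2\mid A_0)\lesssim T^2K^2/N$.*

*Proof.* Fix a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\psi(\Xi)=\varphi(\Gamma_T(A_0+\Xi)/K)$. We claim that at each point of $\mathcal V$, $\psi$ is locally touched from below by a smooth function whose Laplacian there is at least $-CT^2K^2$.

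Where $\Gamma_T>K$, the function $\psi$ is locally constant. At any other point, fix gates and unit vectors $x,x'$ attaining $\Gamma_T$, and regard $f=\langle x',J(z_T)\cdots J(z_1)x\rangle$ as a function of $\Xi$. Then $\varphi(f/K)$ touches $\psi$ from below. All subproducts have norm at most $K$ at this point, so $|\nabla f|\le TK^2$.

The second derivative of $f$ in direction $E$ is a sum of at most $T^2$ terms $a^\top E\Phi Eb$, with $|a|,|b|,\|\Phi\|\le K$. Summing one such term over an orthonormal basis of $\{PEP'\}$ gives $b^\top P'\Phi Pa$, which has modulus at most $K^3$. The Laplacian on $\mathcal V$ is the Laplacian on the full matrix space minus those on the four subspaces. Hence $|\Delta f|\le5T^2K^3$, and the chain rule proves the claim.

It follows that the continuous function $\psi+CT^2K^2\|\Xi\|_{\rm HS}^2/(2\dim\mathcal V)$ is subharmonic, since every smooth function touching it from above has nonnegative Laplacian at the contact point. The mean value inequality gives $\mathbb E\psi(\Xi)\ge\psi(0)-CT^2K^2/N$. Finally, $\psi(0)=1$. ∎

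### A.4 Large transients force exponential growth

**Lemma 9.** *Let $\|A\|\le1/2$ and $B=1-A$. Suppose $\kappa=\min_{j,k}\sum_i|B_{ki}||B_{ij}|>0$. Then $\Gamma_T\le256\,\gamma^T/\kappa$.*

*Proof.* Every Jacobian has norm at most $3/2$, so we can choose $\lambda\in(\gamma,2]$. Following Rota and Strang (1960), define

$$
|x|_*=\sup\lambda^{-t}|J(z_t)\cdots J(z_1)x|,
$$

with the supremum over $t\ge0$ and all gates. In this norm every Jacobian has norm at most $\lambda$. Since $J(z)-J(z')=(\hat z-\hat z')B$, the matrix $DB$ has norm at most $4$ for every diagonal sign matrix $D$.

Let $w,x'$ be Euclidean unit vectors, and let $D_1,D_3$ have independent random signs. Khintchine's inequality, with constant $1/\sqrt2$, and then Jensen's inequality give

$$
\mathbb E\sum_i|(B^\top D_3x')_i|\,|(BD_1w)_i|\ge\frac12\sum_{i,j,k}x_k'^2\,|B_{ki}||B_{ij}|\,w_j^2\ge\frac\kappa2.
$$

Take $w=Bx/|Bx|$ for a unit vector $x$, noting that $|Bx|\ge1/2$. Choose $D_2$ to align the signs of the summands. For some $D_1,D_3$ we obtain

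$$
\kappa/4\le\langle x',(D_3B)(D_2B)(D_1B)x\rangle\le64\,|x|_*\,|x'|^*,
$$

where $|\cdot|^*$ is the dual norm.

Let $a$ and $b$ be the minimum and maximum of $|\cdot|_*$ on the Euclidean unit sphere. The minimum of the dual norm on that sphere is $1/b$, so $b/a\le256/\kappa$. Thus $\Gamma_T\le256\lambda^T/\kappa$, and we let $\lambda\downarrow\gamma$. ∎

For $i\notin\{j,k\}$, the summands defining $\kappa$ are independent and subexponential, with mean $2g^2/(\pi N)$. Bernstein's inequality and a union bound give $\kappa\ge g^2/2$ with high probability. Also $\|A\|\le3g\le1/2$ with high probability. Combining (3) with Lemmas 8 and 9 gives $\gamma^T\ge Kg^2/1024\ge2$, which proves Theorem 2. ∎

## Appendix B. Removing the horizon, and proof of Theorem 6

The difference in (2) is affine in each gate vector, so it suffices to treat binary gates. From now on,

$$
h(t)=J(z_t)h(t-1),\qquad y=Ah,\qquad e=y-h.
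$$

For a time interval $I$, let $\Delta_I$ denote the increment over $I$. Let $o_j(I)$ be the oscillation of $h_j$ on $I$ plus that of $y_j$. An update of $j$ sets $h_j(t)=y_j(t-1)$. Consequently,

$$
\text{if } j \text{ is updated during } I,\text{ then } |e_j|\le o_j(I)\text{ throughout } I. \tag{4}
$$

For a finite set of times $\mathcal T$, define

$$
V(\mathcal T)=\sum_j\max\sum_I(\Delta_Iy_j)^2,\qquad \omega(\mathcal T)=\sum_j\max\sum_Io_j(I)^2.
$$

Each maximum is over families of non-overlapping intervals with endpoints in $\mathcal T$, and is taken separately for each neuron.

**Lemma 10.** *Let $\|A\|\le1/2$ and $\theta=1/576$. Suppose that $V(\mathcal T)\le\theta\,\omega(\mathcal T)$ for every binary trajectory and every $\mathcal T$ with at most $\min(T,4N^2)+1$ points. Then $A$ is gate-stable up to time $T$.*

*Proof.* Fix a trajectory of finite length at most $T$. Define $v(k)$ like $V$, allowing all endpoints but at most $k$ intervals per neuron. Each $h_j$ is a nondecreasing time change of $y_j$, plus a single step of size $|e_j(0)|$. Hence any families of at most $k$ non-overlapping intervals per neuron satisfy

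$$
\sum_j\sum_Io_j(I)^2\le6v(k)+4|e(0)|^2. \tag{5}
$$

Put $k_b=(2N)^b$, $u_0=0$, and $u_b=v(k_b)$ for $b\ge1$. The families attaining $u_{b+1}$ have at most $k_{b+2}=4N^2k_b$ endpoints in total. Divide these into at most $k_b$ consecutive groups of at most $4N^2+1$ points, with adjacent groups sharing one point.

Each neuron has at most $k_b-1$ intervals that cross a cut, and together these contribute at most $u_b$. We apply the hypothesis within each group and sum using (5):

$$
u_{b+1}\le u_b+\theta\big(6u_{b+2}+4|e(0)|^2\big).
$$

The number $U=\sup_b2^{-b}u_b$ is finite and satisfies $U\le U/2+12\theta U+2\theta|e(0)|^2$. Therefore

$$
u_1\le2U\le16\theta|e(0)|^2\le|h(0)|^2/16.
$$

Coordinate $j$ of $h(t)-\hat z_t\cdots\hat z_1h(0)$ is either zero or an earlier value of $y_j$. This vector therefore has norm at most $|y(0)|+\sqrt{u_1}\le\frac34|h(0)|$. ∎

**Proof of Theorem 6, part 1.** We use the Rademacher–Menshov argument. Number the points of $\mathcal T$ from $0$ to $k$. Each interval is a union of at most $2(1+\log_2k)$ dyadic intervals. On each dyadic level, $\sum_I|\Delta_Iy|^2\le\|A\|^2\omega(\mathcal T)$. By Cauchy–Schwarz,

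$$
V(\mathcal T)\le2(1+\log_2k)^2\|A\|^2\omega(\mathcal T).
$$

Since we need only $k\le4n^2$, Lemma 10 applies when $\|A\|\le c/\log n$. ∎

**Proof of part 2.** Let $A_{ij}=\alpha/(i-j)$ for $i\ne j$ and $A_{ii}=0$, where $\alpha=\mu/(2\log k-2)$. Hilbert's inequality gives $\|A\|\le\pi\alpha$. Write $A=L-L^\top$, with $L$ strictly lower triangular and nonnegative. Updating neurons $1,\dots,k$ in turn gives the product $-(1-L)^{-1}L^\top$. This has eigenvalue $-\nu<0$ whenever $L+L^\top/\nu$ has eigenvalue $1$.

Testing on the constant vector shows that the Perron root of $L+L^\top$ exceeds $2\alpha(\log k-1)=\mu$. So the Perron root of $L+L^\top/\nu$ exceeds $1$ at $\nu=\mu$. It tends to $0$ as $\nu\to\infty$, and hence equals $1$ at some $\nu>\mu$. ∎

## Appendix C. Stability: proof of Theorem 4

Put

$$
m=\lceil\log_2\min(T,4N^2)\rceil+3,\qquad R=m^2,\qquad\Lambda=\log m.
$$

Then $1\le\Lambda\lesssim\log\log n$, so we may assume $g\le1/6$ and $g\Lambda\le1$. By Lemma 10, it suffices to prove that with high probability

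$$
V(\mathcal T)\lesssim g^2\Lambda^3\,\omega(\mathcal T) \tag{6}
$$

simultaneously for all the trajectories and sets in that lemma.

We use three standard Gaussian facts (Ledoux, 2001).

- **(G1)** The convex set $\Omega=\{\|A\|\le3g\}$ has probability at least $1-e^{-N/2}$.
- **(G2)** If a set of matrices has probability at least $1/2$, then $A$ lies within Hilbert–Schmidt distance $gx$ of it, except with probability $e^{-Nx^2/2}$.
- **(G3)** Conditionally on $\Omega$, a $1$-Lipschitz function deviates from its mean by more than $gx$ with probability at most $2e^{-Nx^2/2}$. The conditioning is allowed by the contraction theorem of Caffarelli (2000).

### C.1 Resolvents spread sparse vectors

For a set $F$ of neurons, let

$$
G_F=(1-AP_F)^{-1}AP_F=(1-AP_F)^{-1}-1.
$$

Call a matrix $S$ *spreading* if, for every $w$ with $k$ nonzero entries, we can write $Sw=f+p$ with

$$
\|f\|_\infty\le C_0\,g\sqrt{\Lambda/N}\,|w|,\qquad |p|^2\le C_0\,g^2\Lambda\Big(\frac kN+\frac1R\Big)|w|^2.
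$$

Here $C_0$ is a sufficiently large absolute constant.

A *chain* consists of nested sets $F_0\subset\dots\subset F_m$ and further sets $L_0,\dots,L_m$. We require that each neuron belong to $L_\ell$ for an interval of at most $D=\lceil2\log_2R\rceil+1$ values of $\ell$. Note that $D\lesssim\Lambda$.

**Lemma 11.** *With high probability, $A\in\Omega$ and every chain admits decompositions $G_{F_\ell}=S_\ell+E_\ell$, with $S_\ell$ spreading and*

$$
\|E_\ell\|_{\rm HS}^2\lesssim g^2\Lambda,\qquad\sum_\ell\|E_\ell P_{L_\ell}\|_{\rm HS}^2\lesssim g^2\Lambda^2.
$$

*Proof.* For $A,A'\in\Omega$,

$$
G_F(A)-G_F(A')=(1-AP_F)^{-1}(A-A')(1-P_FA')^{-1}P_F. \tag{7}
$$

Both inverses have norm at most $2$, so $G_F$ is $4$-Lipschitz on $\Omega$.

*One set.* Fix $F$. Symmetry under conjugation by diagonal signs shows that $\mathbb E[G_F\mid\Omega]$ is diagonal. Its entries outside $F$ vanish. For $i\in F$ and $F'=F\setminus\{i\}$, the Schur complement formula gives

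$$
1+(G_F)_{ii}=\frac1{1-\chi},\qquad\chi=A_{ii}+A_{iF'}(1-A_{F'F'})^{-1}A_{F'i}.
$$

Thus $|(G_F)_{ii}|\le2|\chi|$ on $\Omega$. Under the unconditioned law, fix the other rows and suppose they form a matrix of norm at most $1/2$. Then $\chi$ is a centered Gaussian of variance at most $2g^2/N$. It follows that $\|\mathbb E[G_F\mid\Omega]\|\lesssim g/\sqrt N$.

For $k\ge N/R$, take $1/4$-nets of the unit spheres of all $k$-dimensional coordinate subspaces. They contain at most $(9eN/k)^k\le e^{Ck\Lambda}$ vectors. Apply (G3) to $\langle w',G_Fw\rangle$ for all pairs of net vectors. Conditionally on $\Omega$, except with probability $\sum_{k\ge N/R}2e^{-k}=o(1/m)$, every $k\times k$ submatrix with $k\ge N/R$ has norm $\lesssim g\sqrt{\Lambda k/N}$.

On this event $G_F$ is spreading. To see this, increase $k$ to $\lceil N/R\rceil$ if necessary, and let $p$ consist of the $k$ largest entries of $G_Fw$ in modulus. Every other entry is at most $|p|/\sqrt k$ in modulus.

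*All chains.* For a fixed chain, consider the matrices $A'\in\Omega$ for which every $G_{F_\ell}(A')$ is spreading. They form a set of probability at least $1/2$. There are at most $(m+2)^{3N}\le e^{CN\Lambda}$ chains. By (G2), with high probability every chain has such an $A'$ with $\|A-A'\|_{\rm HS}^2\lesssim g^2\Lambda$. Take $S_\ell=G_{F_\ell}(A')$. The first bound follows from (7).

*Summing over levels.* Write $P_\ell=P_{F_\ell}$ and $H_\ell=(1-P_\ell A')^{-1}$. Fix a residue class modulo $D$. Put $Q_\ell=P_{F_\ell\cap L_\ell}$ for $\ell$ in that class, and $Q_\ell=0$ otherwise. These projections are mutually orthogonal. By (7), the class contributes at most

$$
4\|A-A'\|_{\rm HS}^2\,\Big\|\sum_\ell H_\ell Q_\ell\Big\|^2
$$

to the second sum. It remains to bound the last norm by a constant.

For a range of levels $I=[a,b]$, set

$$
Q_I=\sum_{\ell\in I}Q_\ell,\qquad K_I=\sum_{\ell\in I}(P_\ell-P_a)A'H_\ell Q_\ell.
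$$

The resolvent identity gives $\sum_{\ell\in I}H_\ell Q_\ell=H_a(Q_I+K_I)$. Split $I$ into halves $I'=[a,d-1]$ and $I''=[d,b]$. Then

$$
K_I=K_{I'}+K_{I''}+(P_d-P_a)A'H_d(Q_{I''}+K_{I''}).
$$

The first two terms occupy disjoint rows and disjoint columns. Therefore

$$
1+\|K_I\|\le(1+6g)\big(1+\max(\|K_{I'}\|,\|K_{I''}\|)\big).
$$

Since $K_I=0$ for a single level, $\|\sum_\ell H_\ell Q_\ell\|\le2(1+6g)^{\lceil\log_2(m+1)\rceil}$. This is bounded because $g\Lambda\le1$. ∎

The rest of the proof is deterministic, on the event of Lemma 11.

### C.2 A change of clock

Call the points of $\mathcal T$ *marks*, and the intervals between consecutive marks *gaps*. A *marked interval* has marks as endpoints. If $\omega(\mathcal T)=0$ there is nothing to prove. Otherwise, rescale the trajectory so that $\omega(\mathcal T)$ equals the number of gaps.

Let $\omega_k$ be the value of $\omega$ on the first $k+1$ marks. Give the $k$th gap the new length $1+\lfloor\omega_k-\omega_{k-1}\rfloor$, placing the first mark at $0$. The total length is at most $2\omega(\mathcal T)<2^{m-1}$. Since $\omega$ is superadditive, every interval $I$ in the new time satisfies

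$$
\omega(\mathcal T\cap I)\le|I|. \tag{8}
$$

For marked intervals, $o_j$ keeps its original meaning.

Interpolate $h$ and $y$ linearly between marks. Over a length $x$ inside a gap of length $\lambda$, we have $|\Delta h|^2\le x^2/\lambda$. Together with (8), this gives $|\Delta_Iy|^2\lesssim g^2|I|$ for every interval $I$.

For an integer interval $Q$, let $V(Q)$ be computed from the interpolated path at all integer points of $Q$. Choose $Q$ maximizing $\theta_*=V(Q)/|Q|$. To prove (6), it suffices to show that

$$
\theta_*\lesssim g^2\Lambda^3. \tag{9}
$$

Shift the dyadic grid with lengths $1,2,\dots,2^m$ by a uniform integer in $[0,2^m)$. A *window* is a grid interval $W\subset Q$. We write its length as $\delta=2^\ell$ and call $\ell$ its level. Expectations below refer to the shift. A given integer is the left endpoint of a level-$\ell$ window with probability at most $1/\delta$, and likewise for right endpoints.

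Call a family of vectors $(x_W)$ *admissible* if $x_W=f_W+p_W$, where

$$
\|f_W\|_\infty\lesssim g\sqrt{\Lambda|W|/N},\qquad|p_W|^2\lesssim g^2\alpha_W\varepsilon_W,
$$

for nonnegative weights satisfying

$$
\mathbb E\sum_W|W|\alpha_W\lesssim\Lambda^2|Q|,\qquad\mathbb E\sum_W\varepsilon_W\lesssim\Lambda|Q|. \tag{10}
$$

By Cauchy–Schwarz, a sum of boundedly many admissible families is admissible.

Call a family *negligible* if $\sum_W|x_W|^2\lesssim g^2\Lambda|Q|/R$ on each level. Such a family is admissible, with $f_W=0$, $\alpha_W=1/m$ and $\varepsilon_W=m|x_W|^2/g^2$.

### C.3 Decomposing the increments

**Lemma 12.** *The family $(\Delta_Wy)$ is admissible.*

*Proof.* We split the family into boundedly many parts.

*Step 1: exceptional windows.* There are $O(\Lambda)$ levels with $|Q|/R<\delta\le|Q|$. On these take $f_W=0$, $\alpha_W=1$ and $\varepsilon_W=\delta$.

On every other level, divide the line into unshifted *blocks* $B=[kR\delta,(k+1)R\delta)$. The blocks meeting $Q$ number $O(|Q|/(R\delta))$, and they lie in the concentric interval $3Q$. Windows not contained in a block form a negligible family. From now on, $W=[t,t+\delta]$ lies in a block $B$.

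*Step 2: the ends of a window.* Let $s$ and $s'$ be the first and last marks in $W$. Each of $[t,s]$ and $[s',t+\delta]$ lies inside one gap. If $W$ contains no mark, treat all of $W$ as one such end.

For an end inside a gap of length $\lambda$,

$$
|\Delta y|^2\lesssim g^2\min(\lambda,\delta)^2/\lambda=g^2\beta^2\delta,\qquad\beta=\min(\lambda/\delta,\delta/\lambda)^{1/2}.
$$

Take $\alpha_W=\beta$ and $\varepsilon_W=\beta\delta$. The endpoint of the window determines $\lambda$, and $\sum_\ell\beta\lesssim1$ for each $\lambda$. Averaging over the shift gives (10).

*Step 3: the core.* It remains to treat the increment $\Delta$ over $[s,s']$. Call a gap *active* for $j$ if $j$ is updated during it. Let $F$ be the set of neurons with an active gap contained in $B$. Then $\Delta h=P_F\Delta h=P_F(\Delta y-\Delta e)$, and so

$$
\Delta y=G_Fw,\qquad w=-P_F\Delta e.
$$

Here $|w_j|\le o_j([s,s'])$, so $|w|^2\le\delta$ by (8).

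Let $d_j(s)$ be the length of the shortest marked interval that contains $s$ and an active gap of $j$, or $\infty$ if there is none. Applying (4) and (8) to the largest marked interval in $[s-x,s+x]$ gives

$$
\sum_{j:\ d_j(s)\le x}e_j(s)^2\le2x. \tag{11}
$$

Set $L_\ell(s)=\{j:\delta/R<d_j(s)\le R\delta\}$. Every $j\in F$ has $d_j(s),d_j(s')\le R\delta$. By (11), the part of $w$ outside $L_\ell(s)\cup L_\ell(s')$ therefore has squared norm $O(\delta/R)$. Its image under $G_F$ is negligible, because $\|G_F\|\le6g$.

To divide the remaining coordinates, let $\mathcal U_j$ be the union of the active gaps of $j$. A *rest* of $j$ is a maximal marked interval, possibly a single mark, containing no active gap. Each mark lies in exactly one rest. We use two observations.

- **(a)** On each level, only $O(1)$ windows meet a given rest and lie at distance less than $\delta$ from $\mathcal U_j$. Such a window must be within $\delta$ of an end of the rest.
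- **(b)** Call a rest *inner* if it has active gaps on both sides that lie in $B$. Among the rests containing marks of $B$, all but the first and last are inner.

Call $j\in F\cap(L_\ell(s)\cup L_\ell(s'))$ *rare* for $W$ if $\operatorname{dist}(W,\mathcal U_j)<\delta$ and at least one of $s,s'$ lies in a rest that is not inner. Call the other neurons in this set *regular*. Let $w^{\rm rare}$ and $w^{\rm reg}$ be the corresponding restrictions of $w$.

*Step 4: rare neurons.* By (a) and (b), each neuron is rare for $O(1)$ of the at most $R$ windows in $B$. Use a single decomposition $G_F=S+E$ from Lemma 11 for the whole block. It gives $G_Fw^{\rm rare}=f_W+p_W$ with the required bound on $f_W$. Writing $\Sigma_W$ for the rare set, we have

$$
\sum_{W\subset B}|p_W|^2\lesssim\delta\sum_{W\subset B}\Big[g^2\Lambda\Big(\frac{|\Sigma_W|}N+\frac1R\Big)+\|EP_{\Sigma_W}\|_{\rm HS}^2\Big]\lesssim g^2\Lambda\delta.
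$$

Summing over blocks shows that $(p_W)$ is negligible.

*Step 5: the energy of regular neurons.* We claim that, for every shift,

$$
\sum_W|w^{\rm reg}|^2\lesssim\Lambda|Q|. \tag{12}
$$

Fix $j$, and first consider the windows where it is regular and $\operatorname{dist}(W,\mathcal U_j)\ge\delta$. Every point of such a window is at distance between $\delta$ and $R\delta$ from $\mathcal U_j$. A nested sequence of these windows thus has at most $1+\log_2R$ members. They can therefore be divided into $O(\Lambda)$ non-overlapping families. Since $|w_j|\le o_j([s,s'])$, summing over $j$ and using (8) gives $O(\Lambda|Q|)$.

In the other windows where $j$ is regular, both $s$ and $s'$ lie in inner rests. Use $w_j^2\le2e_j(s)^2+2e_j(s')^2$. We treat $s$; the argument for $s'$ is the same. By (11), the terms with $d_j(s)\le\delta/R$ total $O(m|Q|/R)$.

For any other term, let $I$ be the rest containing $s$, together with its two adjacent active gaps. Then

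$$
I\subset3Q,\qquad\delta/R<|I|\le R\delta,\qquad e_j(s)^2\le o_j(I)^2.
$$

Each such $I$ occurs on $O(\Lambda)$ levels, and by (a) it occurs $O(1)$ times per level. For fixed $j$, these intervals form two non-overlapping families, obtained by taking alternate rests. Another application of (8) proves (12).

*Step 6: the output of regular neurons.* For a mark $s$, let $F_\ell(s)$ be the set $F$ of the level-$\ell$ block containing $s$. The sets $F_\ell(s)$ and $L_\ell(s)$, for $0\le\ell\le m$, form a chain that does not depend on the shift. Apply Lemma 11 to it, and put

$$
\alpha_\ell(s)=\Lambda\Big(\frac{|L_\ell(s)|}N+\frac1R\Big)+g^{-2}\|E_\ell P_{L_\ell(s)}\|_{\rm HS}^2.
$$

Then $\sum_\ell\alpha_\ell(s)\lesssim\Lambda^2$ for every $s$.

Split $w^{\rm reg}$ into two disjointly supported parts, one in $L_\ell(s)$ and one in $L_\ell(s')$. Since $F=F_\ell(s)=F_\ell(s')$, Lemma 11 gives the required decomposition of $G_Fw^{\rm reg}$, with

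$$
\alpha_W=\alpha_\ell(s)+\alpha_\ell(s'),\qquad\varepsilon_W=|w^{\rm reg}|^2.
$$

The mark $s$ depends only on the left endpoint of $W$, and $s'$ only on the right endpoint. Averaging over the shift gives the first bound in (10). The second is (12). ∎

### C.4 Summing the increments

By Markov's inequality, we can fix a shift for which both bounds in (10) hold without expectations.

For a grid interval $W'$, let $\alpha^+(W')$ be the sum of $\alpha_W$ over those of its two children that are windows. Call $W'$ *stopped* if the sum of $\alpha^+$ over $W'$ and its ancestors exceeds $K=C\Lambda^2$. For large enough $C$, the maximal stopped intervals $Y$ satisfy

$$
\sum_Y|Y|\le\frac2K\sum_W|W|\alpha_W\le\frac{|Q|}{12}.
$$

Divide an integer interval $I\subset Q$ into its maximal grid subintervals, which we call *pieces*. There are at most two pieces of each length. The parent of each piece contains an endpoint of $I$ in its interior, so the parents lie in two nested sequences. Consequently, the pieces with unstopped parents have total weight $\sum\alpha_W\le2K$. The other pieces tile $I\cap Y$ for at most two maximal stopped intervals $Y$.

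For the pieces with unstopped parents, we sum the $f_W$ as a geometric series and apply Cauchy–Schwarz to the $p_W$. This gives, for each neuron $i$,

$$
(\Delta_Iy_i)^2\le\frac{Cg^2\Lambda|I|}N+6K\sum_{\text{pieces }W}\frac{p_{W,i}^2}{\alpha_W}+6\sum_Y(\Delta_{I\cap Y}y_i)^2,
$$

where terms with $\alpha_W=0$ are omitted.

Now sum over the optimal family of intervals for each $i$, and then over $i$. Each window is used at most once per neuron. Also $V(Y\cap Q)\le\theta_*|Y|$, by the choice of $\theta_*$. Hence

$$
\theta_*|Q|\le Cg^2\Lambda|Q|+CKg^2\sum_W\varepsilon_W+6\theta_*\sum_Y|Y|\le\Big(Cg^2\Lambda^3+\frac{\theta_*}2\Big)|Q|.
$$

This proves (9), and therefore (6) and Theorem 4. ∎
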